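\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{A}}

\begin{document}
\title{A Square-Root Law for Joint Encoding in Topological Interference Management with Alternating Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-user wired interference network over $\F_q$ with alternating connectivity is considered. Its nonzero coefficients are redrawn independently and uniformly in every channel use, and the transmitters know only the connectivity. We determine asymptotically the largest factor by which joint encoding across the states can exceed the sum-rate of optimal separate encoding. For every $q\ge3$ this factor is $\sqrt{2K}+O(K^{1/4}\ln K)$, uniformly in $q$, whereas for $q=2$ it grows linearly in $K$. The lower bound uses only repetition, and two states of sum-capacity one already give $\lfloor\sqrt K\rfloor/2$. The upper bound covers all state distributions, all codes and the whole capacity region. For the degrees of freedom of real Gaussian networks with bounded-density fast fading, the largest gain lies between $\sqrt{2K}-5/2$ and $\sqrt{2K}$. Under block fading, the exponent $1/2$ persists over $\F_q$, $q\geq3$, for coherence times $K^{o(1)}$, and linear schemes over $\mathbb C$ gain at most $2\sqrt K$ for every coherence time.
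\end{abstract}

\section{Introduction}
Accurate channel state information at the transmitters (CSIT) is hard to provide in a large network. Topological interference management (TIM), introduced in~\cite{Jafar}, asks what can be done when the transmitters only know which links are present. For a fixed topology under fast fading, repetition schemes were studied in~\cite{NA}, linear schemes were analyzed through matroid union in~\cite{NEA}, and upper bounds on the degrees of freedom (DoF) of arbitrary codes were derived from aligned image sets in~\cite{DJ}.

When the connectivity alternates, a new resource appears. Sun, Geng and Jafar~\cite{SGJ} showed that encoding jointly across connectivity states can beat the best separate encoding in each state. The gain is at most $4/3$ for two users (see also~\cite{VMA} for binary fading). They gave three-user examples with gain $3/2$, and suggested that more complex networks might gain more. Gherekhloo, Chaaban and Sezgin solved the equiprobable Wyner-type three-user network in~\cite{GCS1}, and a seven-state network with arbitrary probabilities in~\cite{GCS2}. The latter work introduced two tools: resolving interference over multiple states, and \emph{state splitting}, in which one state is used in several different ways. In both networks the gain is at most $19/18$. The $2\times2$ X channel was treated in~\cite{LKA}.

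These results concern two or three users, and each upper bound is tailored to its network. They leave open how much alternating connectivity can be worth. We are not aware of a gain above $3/2$ in this literature, nor of a general upper bound that is sublinear in the number of users $K$. For comparison, coding across channel states achieves $K/2$ DoF when the transmitters know the coefficients~\cite{NGJV}.

In this work we determine the extremal gain over all networks, in the spirit of~\cite{CWJ}. The results are as follows.
\begin{itemize}
\item With i.i.d.\ uniform nonzero coefficients in a field with more than two elements, the largest gain is $(1+o(1))\sqrt{2K}$. Over $\F_2$ it is at least $K/3$ (Theorem~\ref{thm:main}). Thus the assumption $q>2$, made in~\cite{SGJ,GCS2} to exclude perfect CSIT, changes the order of growth.
\item For the DoF under real i.i.d.\ fading with bounded density, the largest gain is $\sqrt{2K}$ up to an additive $5/2$ (Theorem~\ref{thm:dof}).
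\item If the coefficients are constant over blocks of $T=K^{o(1)}$ channel uses and $q\ge3$, the largest gain is $K^{1/2+o(1)}$. Linear schemes over $\mathbb C$ gain at most $2\sqrt K$ for every $T$ (Theorem~\ref{thm:block}).
\end{itemize}

The schemes use overheard symbols much as coded caching uses stored ones~\cite{MN}. The main difficulty is the upper bound over a fixed field. Aligned image arguments lose at least a constant number of bits per user and channel use. This is harmless for DoF, but it exceeds the per-user rates of order $K^{-1/2}$ that are at stake here. Our genie is charged only for those channel uses in which a receiver can predict its interference, and its cost is then of lower order.

\section{System Model}
Tx\,$j$, $j\in[K]=\{1,\dots,K\}$, $K\ge2$, encodes an independent message for Rx\,$j$ into $\X_j=(X_j(1),\dots,X_j(n))\in\F_q^n$. A \emph{state} $G$ is a directed graph on $[K]$. We write $i\to j$, for $i\ne j$, if Rx\,$j$ hears Tx\,$i$, and $i\to_t j$ if this holds in the state $G_t$ of channel use $t$. Desired links are always present, so that
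\begin{equation}
Y_j(t)=h_{jj}(t)X_j(t)+Z_j(t),\qquad Z_j(t)=\sum_{i\to_t j}h_{ji}(t)X_i(t).\label{eq:model}
\end{equation}
The coefficients are i.i.d.\ uniform on $\F_q\setminus\{0\}$. Their collection $\h$ is known to the receivers and not to the transmitters. All nodes know the state sequence in advance, and state $G$ occupies a fraction $\lambda_G+o(1)$ of it as $n\to\infty$. Unless stated otherwise, $\log$, entropies and rates are taken to base $q$, so a single link has capacity one.

Let $\mathcal C(\lambda)$ be the capacity region and $C(\lambda)$ the sum-capacity. Let $C(G)$ be the sum-capacity of the network that always stays in state $G$. Optimal separate encoding achieves $\sum_G\lambda_GC(G)$, and the extremal gain of joint encoding is
\begin{equation}
\Gamma(K,q)=\sup_\lambda\frac{C(\lambda)}{\sum_G\lambda_GC(G)}.\label{eq:gain}
\end{equation}

A set of users is \emph{independent} in $G$ if no interference link joins two of its members. Interference avoidance activates one independent set at a time and achieves the region
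\[
\OO(\lambda)=\sum_G\lambda_G\,\mathrm{conv}\{\boldsymbol 1_I: I\text{ is independent in }G\}.
\]
It is a special case of separate encoding.

Our wired schemes have zero error for every sequence of nonzero coefficients. Hence Theorem~\ref{thm:main} also holds if no distribution is assumed for $\h$ and the code must work for all such sequences.

\section{Joint Encoding over Ordered States}\label{sec:idea}
Call a state \emph{ordered} if the users can be listed so that every Rx hears all Tx listed before it. Further links are allowed. On its own, such a state offers nothing beyond time sharing, by a standard argument.

\begin{lemma}\label{lem:ordered}
If $G$ is ordered, then $C(G)=1$.
\end{lemma}
\begin{proof}
Number the users as in the list, and give Rx\,$j$ the messages of all later users. Let $e_j$ be the entropy of $(\sum_{i\le j}h_{ki}(t)X_i(t))_{t\le n}$ given $\h$, with $e_0=0$. It does not depend on $k$, since the coefficients are identically distributed. By Fano's inequality, $nR_j\le e_j-e_{j-1}+o(n)$. The sum over $j$ is at most $e_K+o(n)\le n+o(n)$. A single user achieves rate one.
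\end{proof}

\subsection{Two states suffice for an unbounded gain}
Let $K=m^2$. Arrange the users $(r,c)$ in an $m\times m$ array, and list them row by row. Consider two equiprobable states.
\begin{itemize}
\item In the \emph{interference state}, each Rx hears all earlier Tx.
\item In the \emph{resolving state}, each Rx hears all later Tx and all Tx in its own column.
\end{itemize}
Both states are ordered, the second by the reversed list. Each user has one symbol, and each state is split into $m$ channel uses.

In the $r$th use of the resolving state, row $r$ transmits. Every Rx\,$(r',c)$ with $r'>r$ hears exactly one active Tx, and learns the symbol of $(r,c)$. In the $c$th use of the interference state, column $c$ transmits. Rx\,$(r',c)$ is disturbed only by the symbols of $(r,c)$ with $r<r'$, which it cancels. Thus $m^2$ symbols are delivered in $2m$ channel uses. For general $K$ we add silent, fully connected users and obtain the gain $\lfloor\sqrt K\rfloor/2$.

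\subsection{The binary field}\label{sec:binary}
Let $q=2$, and take three equiprobable ordered states: $i\to j$ for all $i<j$, for all $i>j$, and for all $i\ne j$, respectively. Each Tx sends the same bit in all three. Rx\,$j$ adds its three outputs. Its own bit appears three times and every other bit twice, so the sum is the desired bit. The gain is at least $K/3$.

This scheme cancels a sum of interferers without learning its terms. If the terms had to be learned individually, serving $L$ users at once in an ordered state would require at least $\binom L2$ overheard symbols. The receivers observe only $K$ symbols per channel use, which suggests the limit $L\approx\sqrt{2K}$. We now prove that this limit is correct as soon as $q\ge3$.

\section{Main Result}
\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for all $K\ge2$, all prime powers $q\ge3$ and all $\lambda$, the network \eqref{eq:model} satisfies
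\begin{equation}
\mathcal C(\lambda)\subseteq\big(\sqrt{2K}+c_0K^{1/4}\ln K\big)\,\OO(\lambda).\label{eq:region}
\end{equation}
Moreover, for these $K$ and $q$,
\begin{equation}
\sqrt{2K}-\tfrac52\ \le\ \Gamma(K,q)\ \le\ \sqrt{2K}+c_0K^{1/4}\ln K.\label{eq:main}
\end{equation}
In contrast, $K/3\le\Gamma(K,2)\le K$.
\end{theorem}

The binary case follows from Section~\ref{sec:binary}, together with $C(\lambda)\le K$ and $C(G)\ge1$. The upper bound in \eqref{eq:main} follows from \eqref{eq:region}. It remains to prove the lower bound in \eqref{eq:main} and the inclusion \eqref{eq:region}.

\subsection*{Achievability:}
We let every state act as an interference state for some users and as a resolving state for the others. Let $L$ be the largest integer with $L(L+3)/2-1\le K$. Then $(L+1)(L+4)>2K$, so $L>\sqrt{2K}-5/2$.

Identify the users with $\mathbb Z_K$. Choose shifts $c_1,\dots,c_{L-1}$ such that the intervals
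\[
\{1,\dots,L\},\qquad J_l=\{c_l+l,\dots,c_l+L\}\quad(1\le l<L)
\]
are pairwise disjoint. This is possible because their total length is $L(L+3)/2-1$. Call $c_l+l$ the \emph{head} of $J_l$. A user that is neither a head nor in $\{1,\dots,L\}$ is \emph{silent}.

List the silent users first, then $1,\dots,L$, and then the heads. In state $G^{(0)}$, each Rx hears all earlier Tx in this list, and each silent Rx in $J_l$ also hears the head of $J_l$. There are no other interference links. Let $G^{(\tau)}$ be the shift of $G^{(0)}$ by $\tau\in\mathbb Z_K$, and let $\tau$ be uniform. All these states are ordered, so separate encoding achieves sum-rate one.

Let $v_{\tau,l}$, for $\tau\in\mathbb Z_K$ and $l\in[L]$, be independent symbols, where $v_{\tau,l}$ belongs to user $\tau+l$. We use each state once. In $G^{(\tau)}$,
\begin{itemize}
\item Tx\,$(\tau+l)$ sends $v_{\tau,l}$, for $1\le l\le L$;
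\item Tx\,$(\tau+c_l+l)$ sends its symbol $v_{\tau+c_l,l}$, for $1\le l<L$;
\item all other Tx send zero.
\end{itemize}
For $l<k\le L$, the only active Tx heard by Rx\,$(\tau+c_l+k)$ in $G^{(\tau)}$ is the head $\tau+c_l+l$. Hence this Rx learns $v_{\tau+c_l,l}$. As $\tau$ ranges over $\mathbb Z_K$, we see that Rx\,$(\sigma+k)$ learns $v_{\sigma,l}$ for all $\sigma$ and all $l<k$. In $G^{(\sigma)}$, it receives a combination of $v_{\sigma,1},\dots,v_{\sigma,k}$ with nonzero coefficients, and solves for $v_{\sigma,k}$. Thus $KL$ symbols are delivered in $K$ channel uses, and $\Gamma(K,q)\ge L$.

\subsection*{Upper bound:}
Fix $q\geq3$ and an arbitrary code of length $n$. The inputs $\X_1,\dots,\X_K$ are independent of each other and of $\h$. Constants in $O(\cdot)$ are absolute in this section.

\subsubsection*{Step 1. Distributing each rate over the channel uses}
Define
\[
\delta_j(t)=1-H\big(Z_j(t)\mid (Z_j(t'))_{t'\ne t},\h\big)\in[0,1],
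\]
which measures how well the interference at time $t$ can be predicted from the remaining interference. For $S\subseteq[n]$, let $\X_j(S)$ and $\Z_j(S)$ be the corresponding subsequences. Then
\begin{align*}
H(\Y_j|\h)&\le H(\X_j(S))+H(\Z_j(S)|\h)+n-|S|,\\
H(\Y_j|\X_j,\h)=H(\Z_j|\h)&\ge H(\Z_j(S)|\h)+\sum_{t\notin S}(1-\delta_j(t)),
\end{align*}
where the second line uses the chain rule and adds conditioning. Subtracting gives
\begin{equation}
I(\X_j;\Y_j|\h)\le\min_{S\subseteq[n]}\Big[H(\X_j(S))+\sum_{t\notin S}\delta_j(t)\Big].\label{eq:cut}
\end{equation}

We use two facts due to Edmonds~\cite{Edmonds}. Let $f$ be a nondecreasing submodular function on subsets of $[n]$ with $f(\emptyset)=0$, and let $P_f=\{x\ge0:\sum_{t\in S}x(t)\le f(S)\text{ for all }S\}$. First, for every $\delta\ge0$,
\[
\max\Big\{\sum_tx(t):x\in P_f,\ x\le\delta\Big\}=\min_S\Big[f(S)+\sum_{t\notin S}\delta(t)\Big].
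\]
Second, every $x\in P_f$ is dominated by a convex combination of greedy vectors. The greedy vector of an ordering of $[n]$ assigns to $t$ the increase of $f$ when $t$ is added to its predecessors.

Apply these facts to $f(S)=H(\X_j(S))$. By \eqref{eq:cut}, we obtain numbers $x_j(t)$ and a random ordering $\pi_j$ of $[n]$ such that
\begin{equation}
\sum_tx_j(t)\ge I(\X_j;\Y_j|\h),\qquad 0\le x_j(t)\le\delta_j(t),\qquad x_j(t)\le H(X_j(t)|U_j(t)).\label{eq:x}
\end{equation}
Here $U_j(t)$ consists of $\pi_j$ and the symbols of $\X_j$ that precede $t$ in $\pi_j$. The orderings are taken independent of each other and of everything else. Let
\[
M_j(t)=\sum_{i\to_tj}x_i(t)\le K.
\]

\subsubsection*{Step 2. Predictable interference comes from a short list}
Let $\rho=1/(q-1)$ and $s=\ln(qK)/\ln(q-1)$. Since $q\ge3$, we have $1\le s=O(\ln K)$ and $\rho^s=1/(qK)$. The next lemma is a collision argument of the leftover hash type~\cite{ILL}.

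\begin{lemma}\label{lem:list}
Let $\xi$ be a random vector in $\F_q^m$, $m\le K$, and let $g$ be uniform on $(\F_q\setminus\{0\})^m$ and independent of $\xi$. There is a set $\mathcal L\subseteq\F_q^m$ of size at most $q^\Lambda$, where $\Lambda=1+s\log(qK^2)$, such that
\[
1-H(g\cdot\xi\,|\,g)\le\Pr(\xi\in\mathcal L)+K^{-2}.
\]
\end{lemma}
\begin{proof}
Let $\xi'$ be an independent copy of $\xi$, and let $p(z)=\Pr(g\cdot\xi'=g\cdot z)$. By Jensen's inequality over $g$,
\begin{equation}
H(g\cdot\xi|g)=\E\big[-\log\Pr(g\cdot\xi'=g\cdot\xi\mid g,\xi)\big]\ge\E[-\log p(\xi)].\label{eq:jensen}
\end{equation}
Let $\psi$ be a nontrivial additive character of $\F_q$. For $a\ne0$ we have $\E\psi(g_ia)=-\rho$. With $d$ denoting Hamming distance, character expansion and Jensen's inequality give
\[
qp(z)=1+(q-1)\E(-\rho)^{d(z,\xi')}\le1+q\,\varphi(z)^{1/s},\qquad\varphi(z)=\E(qK)^{-d(z,\xi')}.
\]
Moreover, $\sum_z\varphi(z)=(1+\frac{q-1}{qK})^m\le e$. Hence $\mathcal L=\{z:\varphi(z)\ge(qK^2)^{-s}\}$ has at most $e(qK^2)^s\le q^\Lambda$ elements. Now $\log(qp(z))$ is at most $1$ on $\mathcal L$, and at most $\log(1+K^{-2})\le K^{-2}$ elsewhere. The claim follows from \eqref{eq:jensen}.
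\end{proof}

\subsubsection*{Step 3. The overhearing budget}
The following inequality is the form, valid for arbitrary codes, of the counting argument in Section~\ref{sec:idea}.

\begin{lemma}\label{lem:budget}
For $0<\epsilon\le1$ there is $b=b(\epsilon,K,q)=O(\epsilon^{-1}\ln^2K)$, $b\geq0$, such that for every $j$,
\[
\frac1n\sum_tx_j(t)\big(M_j(t)-b\big)\le1+\epsilon+\frac2K.
\]
\end{lemma}
\begin{proof}
Put $\ell=\log(qK)$ and
\[
b=1+2\big(\Lambda+\log(eK^2)+2\epsilon^{-1}\ell\ln K\big).
\]
Fix $j$. Let $\xi(t)=(X_i(t))_{i\to_tj}$, and let $O_t$ consist of the interference $Z_j(t')$ and the coefficients at all times $t'\ne t$. The coefficients at time $t$ are independent of $(\xi(t),O_t)$. Applying Lemma~\ref{lem:list} to the conditional law of $\xi(t)$ given $O_t$, we obtain a list $\mathcal L_t$ that is a function of $O_t$. Let $B_t$ be the indicator of $\xi(t)\in\mathcal L_t$, and $\beta_t=\E B_t$. Then
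\begin{equation}
x_j(t)\le\delta_j(t)\le\beta_t+K^{-2}.\label{eq:beta}
\end{equation}

Consider the deterministic set $\mathcal E=\{t:\beta_t\ge K^{-2},\ M_j(t)\ge b\}$. The genie signal $V$ consists of $\h$, $\Z_j$, the indicators $B_t$ for $t\in\mathcal E$, and the vectors $\xi(t)$ for those $t\in\mathcal E$ with $B_t=1$. The lists are functions of $(\h,\Z_j)$, and $H(B_t)\le\beta_t\log(e/\beta_t)$. Since the inputs are independent of each other and of $\h$,
\begin{equation}
\sum_{i\ne j}I(\X_i;V)\le H(V|\h)\le n+\sum_{t\in\mathcal E}\beta_t\big(\Lambda+\log(eK^2)\big).\label{eq:cost}
\end{equation}

Next, we bound the left side from below. The chain rule in the order $\pi_i$ gives
\[
I(\X_i;V)=I(\X_i;V|\pi_i)=\sum_tI(X_i(t);V|U_i(t)).
\]
Each term is the expected divergence between the laws of $X_i(t)$ given $(V,U_i(t))$ and given $U_i(t)$. Suppose that $t\in\mathcal E$ and $i\to_tj$. When $B_t=1$, the first law is a point mass, and the divergence equals $\iota_i(t)=-\log P(X_i(t)|U_i(t))$. When $B_t=0$, it is nonnegative. Therefore
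\begin{equation}
\sum_{i\ne j}I(\X_i;V)\ge\sum_{t\in\mathcal E}\beta_t\,\E[\Sigma_t\mid B_t=1],\qquad\Sigma_t=\sum_{i\to_tj}\min\{\iota_i(t),\ell\}.\label{eq:learn}
\end{equation}

It remains to show that the event $B_t=1$ cannot reduce $\Sigma_t$ by much. Since $\Pr(\iota_i(t)>u)\le q^{1-u}$, truncation at $\ell$ lowers the mean of $\iota_i(t)$ by at most $q^{1-\ell}/\ln q\le1/K$. By \eqref{eq:x}, we get $\E\Sigma_t\ge M_j(t)-1$. The summands of $\Sigma_t$ are independent, because the $i$th is a function of $(\X_i,\pi_i)$. Let $\theta=\epsilon/\ell$. Using Jensen's inequality, and then $e^{-u}\le1-u/(1+\epsilon)$ for $0\le u\le\epsilon$, we obtain
\[
\beta_t\exp\big(-\theta\,\E[\Sigma_t|B_t=1]\big)\le\E e^{-\theta\Sigma_t}\le\exp\Big(-\theta\,\frac{M_j(t)-1}{1+\epsilon}\Big).
\]
As $\beta_t\ge K^{-2}$ on $\mathcal E$, this yields
\[
\E[\Sigma_t|B_t=1]\ge\frac{M_j(t)-1}{1+\epsilon}-\frac{2\ell\ln K}{\epsilon}.
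\]
Combining this with \eqref{eq:cost}, \eqref{eq:learn} and the choice of $b$, we arrive at
\[
\sum_{t\in\mathcal E}\beta_t(M_j(t)-b)\le(1+\epsilon)n.
\]
Finally, the times with $M_j(t)<b$ contribute nonpositive terms to the sum in the lemma. At all other times, \eqref{eq:beta} gives $x_j(t)\le\beta_t\boldsymbol 1_{\{t\in\mathcal E\}}+2K^{-2}$, and $M_j(t)-b\le K$. The lemma follows.
\end{proof}

\subsubsection*{Step 4. From the budget to a schedule}
The last step is a weighted variant of the Motzkin--Straus inequality~\cite{MS}.

\begin{lemma}\label{lem:schedule}
Let $G$ be a random state with law $\lambda$, and let $x\in[0,1]^K$ be jointly distributed with $G$. Put $M_j=\sum_{i\to j}x_i$. Suppose that $\E[x_j(M_j-b)]\le\kappa$ for all $j$, where $\kappa\ge0$ and $b\ge-\frac12$. Then
\[
\E x\in\big(\sqrt{2\kappa K}+2b+1\big)\,\OO(\lambda).
\]
\end{lemma}
\begin{proof}
Fix positive weights $w_1,\dots,w_K$, and let $\alpha_w(G)$ be the largest weight of an independent set. We first show that, for every state $G$ and every $y\ge0$,
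\begin{equation}
\sum_jw_jy_j\Big(1-\frac{y_j}2-\sum_{i\to j}y_i\Big)\le\frac{\alpha_w(G)}2.\label{eq:ms}
\end{equation}
Call $i$ and $j$ adjacent if $i\to j$ or $j\to i$. Let $N[j]$ consist of $j$ and the users adjacent to it. The left side of \eqref{eq:ms} is at most
\[
F(y)=\sum_jw_j\Big(y_j-\frac{y_j^2}2\Big)-\sum_{\{i,j\}\text{ adjacent}}\min\{w_i,w_j\}y_iy_j.
\]
The function $F$ attains its maximum over $y\ge0$. At a maximizer, every $j$ with $y_j>0$ satisfies
\begin{equation}
w_j=\sum_{i\in N[j]}\min\{w_i,w_j\}y_i.\label{eq:kkt}
\end{equation}
Multiplying by $y_j$ and summing shows that $F(y)=\frac12\sum_jw_jy_j$. Build an independent set $I$ greedily in the support of $y$, in order of decreasing weight. Every $i$ in the support then lies in $N[j]$ for some $j\in I$ with $w_j\ge w_i$. Summing \eqref{eq:kkt} over $I$ gives $\alpha_w(G)\ge\sum_iw_iy_i$, which proves \eqref{eq:ms}.

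Now let $u=\E\sum_jw_jx_j$ and $\bar\alpha=\E\alpha_w(G)$. Note that $\sum_jw_j\le K\bar\alpha$. Put $y=\theta x$ in \eqref{eq:ms} and take expectations. By the hypothesis and $x_j^2\le x_j$,
\[
\theta u-\theta^2\big(\kappa K\bar\alpha+(b+\tfrac12)u\big)\le\bar\alpha/2\qquad\text{for all }\theta>0.
\]
Optimizing over $\theta$ shows that $z=u/\bar\alpha$ satisfies $z^2\le2\kappa K+(2b+1)z$. Hence $z\le\sqrt{2\kappa K}+2b+1$. The region $\OO(\lambda)$ is compact, convex and down-closed in the nonnegative orthant, and $\bar\alpha$ is its support function at $w$. Since $w$ was arbitrary, the lemma follows.
\end{proof}

To finish, apply Lemma~\ref{lem:schedule} to $(G_t,x(t))$ with $t$ uniform on $[n]$. By Lemma~\ref{lem:budget}, we may take $\kappa=1+\epsilon+2/K$. By Fano's inequality and \eqref{eq:x}, $R_j\le\frac1n\sum_tx_j(t)+o(1)$. Letting $n\to\infty$ gives
\[
\mathcal C(\lambda)\subseteq\Big(\sqrt{2(1+\epsilon)K+4}+O(\epsilon^{-1}\ln^2K)\Big)\OO(\lambda).
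\]
The choice $\epsilon=\frac12K^{-1/4}\ln K\le1$ yields \eqref{eq:region} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Wireless Networks and Block Fading}
\subsection{Degrees of freedom}
Consider \eqref{eq:model} over $\mathbb R$, with unit Gaussian noise added at each Rx and average power $P$ at each Tx. The coefficients are i.i.d., have a bounded density, and have magnitudes bounded away from zero and infinity. Let $\mathcal D(\lambda)$ be the DoF region, with rates normalized by $\frac12\log P$. Define $\Gamma_{\rm DoF}(K)$ as in \eqref{eq:gain}, with sum-DoF in place of sum-capacity.

\begin{theorem}\label{thm:dof}
In this model, $\mathcal D(\lambda)\subseteq\sqrt{2K}\,\OO(\lambda)$ for every $\lambda$, and $\sqrt{2K}-\frac52\le\Gamma_{\rm DoF}(K)\le\sqrt{2K}$.
\end{theorem}
\begin{proof}
\emph{Achievability:} Lemma~\ref{lem:ordered} holds for DoF, with $e_j$ the differential entropy of the noisy partial sum. In the scheme of Theorem~\ref{thm:main}, cancellation increases the noise by a bounded factor, so each symbol carries one DoF.

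\emph{Upper bound:} Here logarithms are binary, and constants may depend on $K$ and on the fading law. Let $m=\lceil\frac12\log P\rceil$. We first pass to the deterministic model used in~\cite{DJ}. Write $\lfloor X_i(t)\rfloor=2^mA_i(t)+\bar X_i(t)$, with $A_i(t)$ an integer and $0\le\bar X_i(t)<2^m$. Let $\bar Y_j(t)$ be the sum of $\lfloor h_{ji}(t)\bar X_i(t)\rfloor$ over $i=j$ and $i\to_tj$. By the power constraint, the $A_i(t)$ have joint entropy $O(n)$. Given these integers, $\bar\Y_j$ and $\h$, each $Y_j(t)$ is known up to the noise and a bounded term. Hence $I(\X_j;\Y_j|\h)\le I(\bar\X_j;\bar\Y_j|\h)+O(n)$. We now drop the bars, and let $\Z_j$ be the interference part of the deterministic output.

Fix $j$, and let $\xi(t)=(X_i(t))_{i\to_tj}$. For $a\in\{0,\dots,m\}^n$, let $\xi^a$ collect the integers formed by the $a(t)$ leading bits of the entries of $\xi(t)$, for all $t$. Define $\X_j^a$ in the same way.

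For two realizations $\xi,\xi'$, let $a(t)\le m$ be the largest integer with $\|\xi(t)-\xi'(t)\|_\infty<2^{m-a(t)}$. Then $\|\xi^a-\xi'^a\|_\infty\le1$. If $a(t)<m$, some entry at time $t$ differs by at least $2^{m-a(t)-1}$. By the density bound, the two realizations produce the same $Z_j(t)$ with probability $O(2^{a(t)-m})$. Thus an independent copy $\xi'$ produces the same $\Z_j$ as a given $\xi$ with probability at most
\[
2^{O(n)}\sum_a2^{-\sum_t(m-a(t))}\nu_a(\xi^a),\qquad\nu_a(z)=\Pr(\|\xi'^a-z\|_\infty\le1).
\]
Let $a_j$, a function of $\xi$, index the largest of these $(m+1)^n$ terms. Since $\sum_z\nu_a(z)\le3^{Kn}$ for each $a$, Gibbs' inequality gives $\E[-\log\nu_{a_j}(\xi^{a_j})]\ge H(\xi^{a_j}|a_j)-O(n)$. Arguing as in \eqref{eq:jensen}, we obtain
\begin{equation}
H(\Z_j|\h)\ge H(\xi^{a_j}|a_j)+\E\sum_t(m-a_j(t))-O(n\log m).\label{eq:levels}
\end{equation}
Let $Q=(a_1,\dots,a_K)$, so $H(Q)=O(n\log m)$. Given $Q$, $\h$, $\xi^{a_j}$ and $\X_j^{a_j}$, the output $Y_j(t)$ takes $O(2^{m-a_j(t)})$ values. Bounding $H(\Y_j|\h)$ accordingly and subtracting \eqref{eq:levels} gives
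\begin{equation}
I_j:=I(\X_j;\Y_j|\h)\le H(\X_j^{a_j}|Q)+O(n\log m).\label{eq:Ij}
\end{equation}

For each value of $Q$ and each $k\le a_i(t)$, let $x_i(t,k)$ be the entropy of bit $k$ of $X_i(t)$, given this value and the lexicographically preceding bits of $\X_i^{a_i}$. Put $x_i(t,k)=0$ for $a_i(t)<k\le m$, and $M_j(t,k)=\sum_{i\to_tj}x_i(t,k)$. Given the value of $Q$, any set of bits of $\X_i$ has entropy at least the sum of $x_i$ over that set. Let $\xi_i^{a_j}$ be the part of $\xi^{a_j}$ sent by Tx\,$i$. Since $x_j(t,k)\le\boldsymbol1_{\{k\le a_j(t)\}}$,
\[
\E\sum_{t,k}x_j(t,k)M_j(t,k)\le\sum_{i\ne j}H(\xi_i^{a_j}|Q)\le H(\xi^{a_j}|Q)+H(Q)\le nm-I_j+O(n\log m).
\]
The second step follows by data processing from $\sum_iH(\X_i|Q)-H(\X_1,\dots,\X_K|Q)\le H(Q)$. The third uses \eqref{eq:levels} and $H(\Z_j|\h)+I_j=H(\Y_j|\h)\le nm+O(n)$.

Scale each $x_j$ down, if necessary, so that $\E\sum_{t,k}x_j(t,k)=\min\{I_j,H(\X_j^{a_j}|Q)\}$. By \eqref{eq:Ij}, this is at least $I_j-O(n\log m)$. Averaging over $Q$ and uniform $(t,k)$, we now have $\E[x_j(M_j+1)]\le1+O(\frac{\log m}m)$. Apply Lemma~\ref{lem:schedule} with $b=-\frac12$, and let first $n$ and then $P$ tend to infinity.
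\end{proof}

\subsection{Longer coherence times}
Now let the state and the coefficients be constant over blocks of $T$ channel uses, with independent coefficients in different blocks. From here on, $t\in[n]$ indexes blocks, and $X_i(t)$ is a vector of length $T$. Let $\Gamma_T(K,q)$ be the gain \eqref{eq:gain} in the wired model, with the same $T$ in the numerator and the denominator.

Interference can now be aligned inside a block, as in~\cite{Jafar}. Let $\sigma(G)\in[1,K]$ be the largest sum-rate of a \emph{one-block scheme} in state $G$. By this we mean a linear scheme on a single block, whose precoders and receive filters do not depend on the coefficients and null all interference.

\begin{theorem}\label{thm:block}
(i) For all $q\ge3$ and $T\ge1$,
\[
\sqrt{2K}-\tfrac52\le\Gamma_T(K,q)\le O\Big(\sqrt{K(T+\ln K)\ln K}\Big),
\]
with an absolute implied constant.

(ii) Over $\mathbb C$, consider any linear scheme whose precoders depend only on the state sequence, and in which each Rx recovers its symbols from its noiseless output for almost all coefficients. For every $T$, its sum-rate is at most $2\sqrt K\,\bar\sigma$, where $\bar\sigma=\frac1n\sum_t\sigma(G_t)$ is achieved by separate encoding.
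\end{theorem}

Both upper bounds rest on the following lemma, which extracts one-block schemes from a joint code.

\begin{lemma}\label{lem:sub}
For each $j$, let $V_j$ be a function of $(\X_i)_{i\ne j}$ with $H(V_j)\le\mu nT$, where $\mu\ge1$. Suppose that $V_j$ determines subspaces $F_{j,t}\subseteq\F_q^T$, together with the values $u\cdot X_i(t)$ for all $u\in F_{j,t}$ and $i\to_tj$. Let $\Phi_j$ collect the values $u\cdot X_j(t)$ for $u\in F_{j,t}$ and $t\in[n]$. Then
\[
\sum_jH(\Phi_j|V_j)\le2nT\sqrt{\mu K\bar\sigma}.
\]
\end{lemma}
\begin{proof}
Fix $A\subseteq[K]$. For each $j\in A$, compute $V_j$ from the actual inputs of the users in $A$ and from its own independent copies of the other inputs. This preserves the law of $(\X_A,V_j)$ and makes the $V_j$ conditionally independent given $\X_A$.

For $i\in A$, let $N_{i,t}$ be the space of vectors orthogonal to every $F_{j,t}$ with $j\in A$ and $i\to_tj$. Let $r_{i,t}$ be the rank of the pairing between $F_{i,t}$ and $N_{i,t}$. Transmitting in $N_{i,t}$ and filtering with $F_{i,t}$ is a one-block scheme, so $\sum_{i\in A}r_{i,t}\le T\sigma(G_t)$. Given $V_A=(V_j)_{j\in A}$, the vector $X_i(t)$ lies in a known coset of $N_{i,t}$. Hence $H(\Phi_i|V_A)\le\E\sum_tr_{i,t}$. Also, $H(\Phi_i|V_i)-H(\Phi_i|V_A)\le I(\X_i;V_A)$. Using independence of the inputs, and then conditional independence of the $V_j$, we get
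\[
\sum_{i\in A}H(\Phi_i|V_i)\le nT\bar\sigma+I(\X_A;V_A)\le nT\bar\sigma+\sum_{j\in A}I(\X_{A\setminus\{j\}};V_j).
\]
The first and last expressions have the same values under the original joint law, to which we return. By independence, $I(\X_{A\setminus\{j\}};V_j)\le\sum_{i\in A\setminus\{j\}}I(\X_i;V_j|\X_1,\dots,\X_{i-1})$. The sum of the latter terms over all $i\ne j$ is at most $H(V_j)$. Now put each user into $A$ independently with probability $p$, and take expectations:
\[
p\sum_jH(\Phi_j|V_j)\le nT\bar\sigma+p^2K\mu nT.
\]
The choice $p=\sqrt{\bar\sigma/(\mu K)}\le1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
(i) Lemma~\ref{lem:ordered} and the repetition scheme apply unchanged, which gives the lower bound. For the upper bound, fix $j$ and write $\xi(t,u)=(u\cdot X_i(t))_{i\to_tj}$. Let $\mu_0=1+s(T+\log K)$. We partition the realizations of $(\X_i)_{i\ne j}$ by adapting the density-restoring partition of~\cite{GPW}.

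Condition on the realizations that have not yet been assigned to a cell. Choose subspaces $F_1,\dots,F_n$ of largest total dimension $D$ such that some value of $(\xi(t,u))_{t\in[n],u\in F_t}$ has probability at least $q^{-\mu_0D}$. The choice $D=0$ always qualifies. The realizations with this value form the next cell, and we repeat. Let $V_j$ be the index of the cell, and $F_{j,t}$ its subspaces. Each cell takes at least a fraction $q^{-\mu_0nT}$ of the remaining probability. So $\E V_j\le q^{\mu_0nT}$, and $H(V_j)\le\log(e\,\E V_j)\le(\mu_0+1)nT$.

Condition on a cell $V_j=v$. Let $\Z_j'$ be generated from an independent copy of the interferers in this cell, with the same coefficients. Character expansion gives
\[
\Pr(\Z_j=\Z_j')=q^{-nT}\sum_{u_1,\dots,u_n\in\F_q^T}\E(-\rho)^{d_u},
\]
where $d_u$ is the Hamming distance between $(\xi(t,u_t))_t$ and its copy. Blocks with $u_t\in F_t$ do not contribute to $d_u$. Suppose there are $k$ other blocks. They give a vector of length at most $kK$, and by the maximality of $D$, each of its values has probability at most $q^{-\mu_0k}$. As in Lemma~\ref{lem:list},
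\[
\E\rho^{d_u}\le\big(\E(qK)^{-d_u}\big)^{1/s}\le(e\,q^{-\mu_0})^{k/s}\le(q^TK)^{-k}.
\]
Consequently,
\[
\Pr(\Z_j=\Z_j')\le q^{-nT}\prod_t\big(q^{\dim F_t}+K^{-1}\big)\le q^{D-nT}(1+K^{-1})^n.
\]
By Jensen's inequality, $H(\Z_j|\h,V_j=v)\ge nT-D-n/K$. On the other hand, $\Phi_j$, $v$ and $\h$ determine $D$ independent linear functions of $\Y_j$. Hence $H(\Y_j|\h,V_j=v)\le H(\Phi_j|V_j=v)+nT-D$. Since $V_j$ is independent of $(\X_j,\h)$,
\[
I(\X_j;\Y_j|\h)\le I(\X_j;\Y_j|\h,V_j)\le H(\Phi_j|V_j)+n/K.
\]
Lemma~\ref{lem:sub} and Fano's inequality now give $C(\lambda)\le1+2\sqrt{(\mu_0+1)K\sum_G\lambda_G\sigma(G)}$. The claim follows from $1\le\sigma(G)\le C(G)$ and $\mu_0=O((T+\ln K)\ln K)$.

(ii) Let $M_j$ be the linear map from the interferers' symbols to $\Z_j$. Write $M_j=\sum_{t}\sum_{i\to_tj}h_{ji}(t)M_{i,t}$, where $M_{i,t}$ outputs $X_i(t)$ in block $t$ and zero elsewhere. Fix generic coefficients, for which all receivers decode and each $M_j$ has its largest possible rank. Then $M_{i,t}(\ker M_j)\subseteq\operatorname{im}M_j$ whenever $i\to_tj$. Otherwise, a small change of $h_{ji}(t)$ would increase the rank. This observation goes back to Flanders~\cite{Flanders}.

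Let $E_{j,t}\subseteq\mathbb C^T$ correspond to the vectors of $\operatorname{im}M_j$ that are supported on block $t$, and let $F_{j,t}$ be its annihilator. For $u\in F_{j,t}$ and $i\to_tj$, the function $u\cdot X_i(t)$ vanishes on $\ker M_j$. It is therefore a linear function of $V_j=\Z_j$, which has rank at most $nT$. If $\Phi_j=0$, then $X_j(t)\in E_{j,t}$ for all $t$, and the desired signal lies in $\operatorname{im}M_j$. Decodability forces the symbols of user $j$ to vanish. So the rank of $\Phi_j$ equals the number of these symbols.

The proof of Lemma~\ref{lem:sub} uses only Shannon inequalities, independent copies and dimension counting. Hence it holds for linear maps over $\mathbb C$, with rank in place of entropy. With $\mu=1$, it bounds the sum-rate by $2\sqrt{K\bar\sigma}\le2\sqrt K\,\bar\sigma$.
\end{proof}

\section{Conclusion}
We determined how much joint encoding across alternating connectivity states can gain under i.i.d.\ fast fading. The largest gain is asymptotically $\sqrt{2K}$, both over every finite field with more than two elements and in DoF. Repetition with multiple resolving states attains it, and state splitting attains the same order with two states. No code does asymptotically better, because a receiver can remove interference with fresh coefficients only by learning about its individual terms. Our results are extremal, and do not give the capacity for each state distribution. It also remains open whether the square-root law holds for nonlinear codes when the coherence time grows polynomially in $K$ or faster.

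\end{document}
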